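# Combining thresholding rules by peeling: larger maxisets without a sparsity assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autin, Freyermuth and von Sachs (2012) combine two wavelet thresholding rules by taking the maximum of their scores. The resulting maxiset contains the two original ones, provided that the maximum has a sparsity property. We show that this condition, and the conclusion with it, fails in their main example, and we give a combination that needs no such condition. From countably many rules with the large-deviation property, we build an explicit rule that always has the large-deviation and sparsity properties. Its maxiset contains that of every given rule with the sparsity property, and we compute it for finite families. A second construction assumes nothing about the rules and reaches the linear span of their maxisets. We prove that rules with the large-deviation property cannot in general reach even the sum of two maxisets. As an example, we combine vertical- and horizontal-block thresholding.

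**Keywords:** curve estimation; wavelet methods; maxisets; thresholding rules; combination of estimators

*AMS Subject Classifications*: 62G05, 62G20, 41A25, 42C40

## 1. Introduction

The maxiset of a procedure is the set of functions that it estimates at a prescribed rate (Cohen, DeVore, Kerkyacharian, and Picard 2001; Kerkyacharian and Picard 2000). Maxisets are known for many wavelet procedures, including tree-structured rules (Autin 2008; Autin, Freyermuth, and von Sachs 2011), horizontal-block rules (Autin, Freyermuth, and von Sachs 2014), model selection (Autin, Le Pennec, Loubes, and Rivoirard 2010) and estimators in hyperbolic bases (Autin, Claeskens, and Freyermuth 2015). They need not be nested, so one would like a single rule that succeeds wherever one of several given rules does.

The closest result is that of Autin, Freyermuth, and von Sachs (2012), hereafter AFS. Their Theorem 4.6 gives the maxiset of a rule with a large-deviation (LD) property and a sparsity (S) property. Their Corollary 5.2 states that the maximum of two such rules has a maxiset containing the union of the two maxisets, *if the maximum also has the S-property*. To our knowledge this hypothesis has not been removed since.

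Aggregation is another way to match the better of two estimators (Nemirovski 2000; Chesneau and Lecué 2009). It splits or randomises the sample and does not return a thresholding rule for the original data. Its comparison with the better estimator also gives no guarantee at a sum of two functions, one from each maxiset.

We obtain the following results.

- The hypothesis of AFS cannot be dropped for the maximum. Their Block Tree rule does not have the S-property and fails at a function of the Hard Tree maxiset (Proposition 6.1).
- A different operation, which we call *peeling*, always works. It takes countably many LD rules and returns a cautious rule with the LD- and S-properties. It yields the union of the maxisets under the assumptions that AFS place on the given rules alone, and its maxiset has an explicit description for finite families (Theorem 5.2). This is our main result.
- With no assumption on the given rules, some cautious rule with the S-property has a maxiset containing the linear span of theirs (Theorem 5.3).
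- No construction that retains the LD-property can replace the union by the sum (Theorem 5.4).

Sections 2 and 3 fix the model and the criterion, and Section 4 collects what we need about thresholding rules. Section 5 presents the two constructions and the limitation. Section 6 treats the example. All proofs are in the appendix.

## 2. Background of study

Let $\{\phi,\psi_\gamma\}$ be a periodised orthonormal wavelet basis of $L_2([0,1])$, indexed by $\gamma=(j,k)$ with $j\ge0$ and $0\le k<2^j$. For $f=\alpha\phi+\sum_\gamma\theta_\gamma\psi_\gamma$ we observe

$$\hat\alpha=\alpha+\epsilon\zeta,\qquad \hat\theta_\gamma=\theta_\gamma+\epsilon\xi_\gamma,\qquad 0<\epsilon<e^{-1},$$

where $\zeta$ and the $\xi_\gamma$ are independent standard Gaussian variables. Throughout,

$$L=\ln(1/\epsilon),\qquad t=\epsilon\sqrt L,\qquad I(\lambda)=\{(j,k):2^j<\lambda^{-2}\},\qquad \|y\|_A^2=\sum_{\gamma\in A}y_\gamma^2 .$$

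The map $\epsilon\mapsto t$ is an increasing bijection of $(0,e^{-1})$, and $t>\epsilon$. The set $I(\lambda)$ has fewer than $2\lambda^{-2}$ elements and is empty for $\lambda\ge1$. We usually omit the dependence on $\epsilon$ from the notation.

## 3. Maxiset approach

A rule $\mu$, defined in the next section, gives an estimator $\hat f_{\mu,m}$ for each threshold $mt$. Write $R_\mu(m)=\mathbb E\|\hat f_{\mu,m}-f\|_2^2$. For $s>0$ put $r=2/(1+2s)$, so that $2-r=4s/(1+2s)$. The maxisets considered by AFS are

$$\mathcal G_{\mu,M}=\Big\{f:\ \sup_{m\ge2M}\ \sup_{0<\epsilon<e^{-1}}(mt)^{r-2}R_\mu(m)<\infty\Big\}.$$

They increase with $M$, and we set $\mathcal G_\mu=\bigcup_M\mathcal G_{\mu,M}$. We write $\mathcal B$ for the Besov space $\mathcal B^{s/(1+2s)}_{2,\infty}$, which consists of the $f$ with $\sup_{\lambda>0}\lambda^{r-2}\|\theta\|^2_{I(\lambda)^c}<\infty$.

Constants $C$ may depend on $f$, $s$, $M$ and the rules, but not on $m$ or $\epsilon$.

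## 4. Maxiset properties of thresholding rules

### 4.1. *Rules and their estimators*

The next two definitions are taken from AFS.

**Definition 4.1.** A *thresholding rule* is a family of non-negative scores $\mu_\gamma(m,t,y)$, measurable in the real sequence $y$ and nonincreasing in $m>0$. Its kept set and its estimator are

$$K_\mu(m,y)=\{\gamma\in I(mt):\mu_\gamma(m,t,y)>mt\},\qquad \hat f_{\mu,m}=\hat\alpha\phi+\sum_{\gamma\in K_\mu(m,\hat\theta)}\hat\theta_\gamma\psi_\gamma .$$

The rule is *cautious* if $\mu_\gamma(m,t,y)\ge|y_\gamma|$ always holds.

**Definition 4.2.** A rule has the *LD-property* if for each $\nu>0$ there is $m_{\mu,\nu}\ge1$ such that

$$\mathbb P\big(|\mu_\gamma(m,t,\hat\theta)-\mu_\gamma(m,t,\theta)|>m_{\mu,\nu}t\big)\le\epsilon^\nu/2$$

for all $m\ge m_{\mu,\nu}$ and all $\gamma,\theta,\epsilon$. It has the *S-property* if there is $C_\mu$ such that, for all $m\ge1$ and all $\theta,\epsilon$,

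$$\big|\{\gamma\in I(mt):\mu_\gamma(m,t,\theta)>mt/2\}\big|\le C_\mu L\,H_\mu(m),$$

where

$$H_\mu(m)=\sum_{l\ge0}(2^lmt)^{-2}\sum_\gamma\theta_\gamma^2\,\mathbf 1\{\mu_\gamma(m,t,\theta)\le2^lmt\}.$$

AFS state the S-property for all $m>0$ but use it only for $m\ge1$. The rules that we construct satisfy it for all $m>0$.

Three standard rules are cautious and have both properties (AFS, Section 4).

- The Hard rule $\mu^{\rm H}$ has score $|y_\gamma|$.
- The Hard Tree rule $\mu^{\rm T}$ has as score the largest $|y_{\gamma'}|$ over $\gamma$ and its descendants in $I(mt)$.
- The Blockshrink rule $\mu^{\rm B}$ has score $\|y\|_P$, where $P$ is the block containing $\gamma$. Each level is cut into consecutive blocks of length $\lceil L\rceil$, the last one possibly shorter.

### 4.2. *Maxiset results*

Define the noiseless bias and count by

$$B_\mu(m)=\|\theta\|^2_{K_\mu(m,\theta)^c},\qquad N_\mu(m)=|K_\mu(m,\theta)|.$$

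The following lemma is implicit in the proofs of AFS.

**Lemma 4.3.** *If $\mu$ has the LD-property and $m\ge2m_{\mu,4}$, then*

$$\tfrac12\big[B_\mu(m/2)+\epsilon^2N_\mu(2m)\big]\le R_\mu(m)\le B_\mu(2m)+\epsilon^2N_\mu(m/2)+\epsilon^2(2+\|\theta\|^2).$$

**Theorem 4.4** (AFS, Theorem 4.6 and Lemma A.1). *Let $\mu$ have the LD- and S-properties and let $M\ge m_{\mu,4}$. Then $f\in\mathcal G_{\mu,M}$ if and only if*

$$B_\mu(m)\le C(mt)^{2-r}\quad\text{for all }m\ge M\text{ and all }\epsilon. \tag{1}$$

*In that case $N_\mu(m)\le CL(mt)^{-r}$ for $m\ge M$.*

In the notation of AFS, condition (1) reads $f\in\mathcal B\cap W_{\mu,M}(r)$.

## 5. Combining thresholding rules without a sparsity assumption

The maximum of two scores keeps every coefficient that either rule proposes. A rule that is ill suited to $f$ may propose too many, and its variance then passes to the combination. We shall accept a proposal only when its size is justified by energy that has not already been accounted for at a higher threshold.

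This is the principle of the greedy covering algorithm (Chvátal 1979). The difficulty is that greedy choices are unstable, whereas the LD-property requires every single score to be stable. We resolve it by scoring each choice by the margin with which it is made. Stable covering algorithms, in a different, randomised sense, were studied by Kumabe and Yoshida (2023).

### 5.1. *Peeling thresholding rules*

Let $\mu^{(1)},\mu^{(2)},\dots$ be a finite or infinite sequence of rules with the LD-property. Put $c_i=\max(i,m_{\mu^{(i)},i})$ and

$$\kappa^{(i)}_\gamma(y)=\max\{n\in\mathbb N^*:\gamma\in K_{\mu^{(i)}}(nc_i,y)\},\qquad\max\emptyset=0 .$$

This integer records how long rule $i$ keeps $\gamma$ as the threshold rises. It is smaller than $1/(c_it)$.

For each $i$ and $\epsilon$, choose a deterministic partition $\mathcal Q_i$ of $I(t)$ into *windows*. The default is the single window $I(t)$. Finer partitions let the combination use different rules at different levels or positions. A rule may be listed several times with different partitions.

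A *patch* is a triple $p=(i,Q,a)$ with $Q\in\mathcal Q_i$ and $a\ge0$ an integer. For real $x\ge0$, its *$x$-core* and its *price* are

$$\Gamma_x(p,y)=\{\gamma\in Q:\kappa^{(i)}_\gamma(y)\ge a+x\},\qquad w(p,y)=2^i\Big(1+\frac{|\Gamma_0(p,y)|}{L}\Big).$$

**Definition 5.1** (Peeled combination). Let $q$ range over $1,2,4,\dots$. For $q\ge1/t$ set $\sigma^q_\gamma(y)=|y_\gamma|/t$. Treat the remaining *stages* $q$ in decreasing order. For $u\in\{1,\dots,q\}$, say that $p$ *passes at $(q,u)$* if

$$\|y\|_D\ge(q+u)\,t\sqrt{w(p,y)},\qquad\text{where } D=\{\gamma\in\Gamma_{q+u}(p,y):\sigma^{2q}_\gamma(y)\le2q-u\}. \tag{2}$$

Such a patch *awards* the value $u$ to every index of $\Gamma_{q+u}(p,y)$. Let $\sigma^q_\gamma(y)$ be the maximum of $\sigma^{2q}_\gamma(y)$ and of the values awarded to $\gamma$ at stage $q$. The *peeled combination* is the rule

$$\mu^*_\gamma(m,t,y)=t\,\sigma^1_\gamma(y).$$

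The rule does not depend on $s$. Only $i,a,q<1/t$ matter, so it requires a number of score evaluations and operations that is polynomial in $1/\epsilon$.

Its maxiset is described by the cost of the best covering of $\theta$ by patches:

$$\Omega(m)=\inf_{\mathcal P}\Big\{\sum_{\gamma\notin\bigcup_{p\in\mathcal P}\Gamma_m(p,\theta)}\min\big(\theta_\gamma^2,(mt)^2\big)+(mt)^2\sum_{p\in\mathcal P}w(p,\theta)\Big\},$$

where $\mathcal P$ runs over finite sets of patches. This is the cost for an oracle that chooses, in each window, which rules to use and at which thresholds. It is nondecreasing in $m$.

**Theorem 5.2.** *Let $\mu^*$ be the peeled combination of finitely or countably many rules with the LD-property. The following hold for every $s>0$.*

(a) *The rule $\mu^*$ is cautious and has the LD-property and the S-property, with $C_{\mu^*}=20$.*

(b) *For every $M\ge m_{\mu^*,4}$,*

$$\mathcal G_{\mu^*,M}=\mathcal G_{\mu^*}\supset\Big\{f\in\mathcal B:\ \sup_{m\ge1}\sup_\epsilon\,(mt)^{r-2}\,\Omega(m)<\infty\Big\},$$

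*with equality if there are finitely many rules.*

(c) *If $\mu^{(i)}$ has the S-property and its windows are unions of levels, as the default window is, then $\mathcal G_{\mu^{(i)}}\subset\mathcal G_{\mu^*}$.*

(d) *With the default windows, and with no S-property assumed, every $f\in\bigcup_i\mathcal G_{\mu^{(i)}}$ satisfies*

$$R_{\mu^*}(m)\le Cm^2t^{2-r}\quad\text{for all }m\ge2m_{\mu^*,4}\text{ and all }\epsilon.$$

*Remark 1.* By (a) and (c), any countable family of rules with the LD- and S-properties is dominated, for all $s$ at once, by one rule of the same class. This is the conclusion of Corollary 5.2 of AFS, with no hypothesis on the combined rule and with countably many rules in place of two. By (a), Theorem 4.4 also determines the maxiset for infinite families.

*Remark 2.* By (d), the LD-property alone suffices for each estimator $\hat f_{\mu^*,m}$ to attain the rate on the union. The S-property of the given rules serves only to improve the factor $m^2$ to the factor $m^{2-r}$ required in Section 3.

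### 5.2. *Reaching the linear span*

If the combined rule need not have the LD-property, all assumptions can be removed and the conclusion strengthened. A space is *solid* if it is stable under decreasing the absolute values of the wavelet coefficients.

**Theorem 5.3.** *Let $\mu^{(1)},\mu^{(2)},\dots$ be arbitrary thresholding rules. There is a cautious rule $\mu^\sharp$ with the S-property such that, for every $s>0$, the maxiset $\mathcal G_{\mu^\sharp,2}$ contains a solid linear space containing every $\mathcal G_{\mu^{(i)}}$.*

The rule $\mu^\sharp$ is hard thresholding with the threshold lowered from $mt$ to $m\epsilon$ on a data-driven set. That set is chosen by model selection, with weights obtained from the given rules by a packing argument in the tradition of Birgé (1983) and Yang and Barron (1999). This is an existence result and gives no practical algorithm.

### 5.3. *Limitation of rules with the LD-property*

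The gap between the two theorems cannot be closed, even when one of two given rules is the Hard rule.

**Theorem 5.4.** *For every $s>0$ there is a rule $\mu$ with the LD- and S-properties such that no rule $\rho$ with the LD-property satisfies*

$$\mathcal G_\rho\supset\{f_1+f_2:\ f_1\in\mathcal G_\mu,\ f_2\in\mathcal G_{\mu^{\rm H}}\}.$$

## 6. Example: vertical and horizontal blocks

### 6.1. *Failure of the Block Tree rule*

The Block Tree rule is $\mu^{\rm BT}=\max(\mu^{\rm T},\mu^{\rm B})$. It has the LD-property by Proposition 5.1 of AFS, who assert the S-property without proof.

**Proposition 6.1.** *For every $s>0$ there is a function $f$ that satisfies (1) with $M=1$ for both $\mu^{\rm T}$ and $\mu^{\rm BT}$, and such that for every fixed $m\ge2m_{\mu^{\rm BT},4}$,*

$$\limsup_{\epsilon\to0}\ \frac{(\ln L)^r}{L^{1-r/2}}\cdot\frac{R_{\mu^{\rm BT}}(m)}{t^{2-r}}>0 .$$

*Hence $\mathcal G_{\mu^{\rm T}}\not\subset\mathcal G_{\mu^{\rm BT}}$, and $\mu^{\rm BT}$ does not have the S-property.*

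Corollary 6.1 of AFS, which identifies the Block Tree maxiset through (1), is therefore incorrect. Their Theorem 4.6 and their conditional Corollary 5.2 are unaffected. The loss exhibited is logarithmic and does not contradict their simulations.

### 6.2. *Maxiset for the peeled rule*

**Corollary 6.2.** *Let $\mu^*$ be the peeled combination of $\mu^{(1)}=\mu^{\rm T}$, with the default window, and $\mu^{(2)}=\mu^{\rm B}$, with its blocks as windows. Put*

$$\Psi(m)=\sum_P\min\Big(\|\theta\|^2_{P\setminus K_{\mu^{\rm T}}(m,\theta)},\,(mt)^2\Big),$$

*where $P$ runs over the blocks of all levels. Then, for every $s>0$,*

$$\mathcal G_{\mu^*}=\Big\{f\in\mathcal B:\ \sup_{m\ge1}\sup_\epsilon\,(mt)^{r-2}\Psi(m)<\infty\Big\}\supsetneq\mathcal G_{\mu^{\rm T}}\cup\mathcal G_{\mu^{\rm B}} .$$

These results concern rates. We have not tuned the constants or studied numerical performance.

## References

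Autin, F. (2008), 'On the Performances of a New Thresholding Procedure Using Tree Structure', *Electronic Journal of Statistics*, 2, 412–431.

Autin, F., Claeskens, G., and Freyermuth, J.-M. (2015), 'Asymptotic Performance of Projection Estimators in Standard and Hyperbolic Wavelet Bases', *Electronic Journal of Statistics*, 9, 1852–1883.

Autin, F., Freyermuth, J.-M., and von Sachs, R. (2011), 'Ideal Denoising Within a Family of Tree-Structured Wavelet Estimators', *Electronic Journal of Statistics*, 5, 829–855.

Autin, F., Freyermuth, J.-M., and von Sachs, R. (2012), 'Combining Thresholding Rules: A New Way to Improve the Performance of Wavelet Estimators', *Journal of Nonparametric Statistics*, doi:10.1080/10485252.2012.709854.

Autin, F., Freyermuth, J.-M., and von Sachs, R. (2014), 'Block-Threshold-Adapted Estimators via a Maxiset Approach', *Scandinavian Journal of Statistics*, 41, 240–258.

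Autin, F., Le Pennec, E., Loubes, J.-M., and Rivoirard, V. (2010), 'Maxisets for Model Selection', *Constructive Approximation*, 31, 195–229.

Birgé, L. (1983), 'Approximation dans les espaces métriques et théorie de l'estimation', *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 65, 181–237.

Brown, L.D., and Low, M.G. (1996), 'A Constrained Risk Inequality with Applications to Nonparametric Functional Estimation', *Annals of Statistics*, 24, 2524–2535.

Chesneau, C., and Lecué, G. (2009), 'Adapting to Unknown Smoothness by Aggregation of Thresholded Wavelet Estimators', *Statistica Sinica*, 19; arXiv:math/0612546.

Chvátal, V. (1979), 'A Greedy Heuristic for the Set-Covering Problem', *Mathematics of Operations Research*, 4, 233–235.

Cohen, A., DeVore, R., Kerkyacharian, G., and Picard, D. (2001), 'Maximal Spaces with Given Rate of Convergence for Thresholding Algorithms', *Applied and Computational Harmonic Analysis*, 11, 167–191.

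Kerkyacharian, G., and Picard, D. (2000), 'Thresholding Algorithms, Maxisets and Well Concentrated Bases', *Test*, 9, 283–344.

Kumabe, S., and Yoshida, Y. (2023), 'Lipschitz Continuous Algorithms for Covering Problems', arXiv:2307.08213.

Massart, P. (2007), *Concentration Inequalities and Model Selection*, Lecture Notes in Mathematics 1896, Berlin: Springer.

Nemirovski, A. (2000), 'Topics in Non-parametric Statistics', in *Lectures on Probability Theory and Statistics*, Lecture Notes in Mathematics 1738, Berlin: Springer.

Yang, Y., and Barron, A. (1999), 'Information-Theoretic Determination of Minimax Rates of Convergence', *Annals of Statistics*, 27, 1564–1599.

## A. Appendix

Write $\mathbb P_g$ for the law of $\hat\theta$ when $\theta=g$. We twice use the change-of-measure bound

$$\mathbb P_g(A)^2\le\mathbb P_z(A)\exp(\|g-z\|^2/\epsilon^2),\qquad g,z\in\ell_2. \tag{3}$$

It is the Cauchy–Schwarz inequality applied to the likelihood ratio, as in Brown and Low (1996).

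### A.1. *A technical lemma and its proof*

Run the peeling at $y=\theta$ and omit $\theta$ from the notation. Set $\sigma=\sigma^1$ and

$$E(m)=\sum_\gamma\theta_\gamma^2\mathbf 1\{\sigma_\gamma\le m\},\qquad H(m)=H_{\mu^*}(m)=\sum_{l\ge0}(2^lmt)^{-2}E(2^lm).$$

**Lemma A.1.**

(i) *If $p=(i,Q,a)$ passes at stage $q$, then $w(p)\le(qt)^{-2}\|\theta\|^2_{Q\cap\{\sigma\le2q\}}$.*

(ii) *Let $m>0$ and $Z_m=\{\gamma:t\sigma_\gamma=|\theta_\gamma|>mt/2\}$. There is a finite set $\mathcal P_m$ of passing patches, at most one for each pair $(i,Q)$, such that*

$$\{\sigma>m/2\}\subset Z_m\cup\bigcup_{p\in\mathcal P_m}\Gamma_m(p).$$

*Moreover $|Z_m|\le4H(m)$, and for each $i$ the patches of rule $i$ in $\mathcal P_m$ have total price at most $16H(m)$.*

(iii) *For $m\ge1$, $E(m)\le\Omega(4m)$.*

*Proof.* (i) Values awarded at stage $q$ or later are at most $q$. So the set $D$ in (2) lies in $Q\cap\{\sigma\le2q\}$, and (2) gives the bound.

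(ii) For each $(i,Q)$, consider the patches that pass at some stage $q>m/2$. If there are any, put the one with the smallest $a$ in $\mathcal P_m$.

Suppose $\sigma_\gamma>m/2$ and $\gamma\notin Z_m$. Then $\gamma$ was awarded some $u>m/2$ at a stage $q\ge u$. Since $q+u>m$, it lies in the $m$-core of the awarding patch, and hence in the $m$-core of the selected one.

For $\gamma\in Z_m$, let $l\ge0$ be the least integer with $|\theta_\gamma|\le2^lmt$. Then $|\theta_\gamma|>2^{l-1}mt$, so $\gamma$ contributes at least $1/4$ to $H(m)$.

The windows of rule $i$ are disjoint. By (i), its selected patches have total price at most $\sum_{q>m/2}(qt)^{-2}E(2q)$. To each such $q$ associate the integer $l\ge1$ with $2q\le2^lm<4q$. This map is injective, so the sum is at most $16H(m)$.

(iii) Let $q$ be the power of two with $m<q\le2m$, and let $F=\{\sigma\le m\}$. If $F$ meets $\Gamma_{2q}(p)$, then $q<1/t$ and $p$ does not pass at $(q,q)$. Since $F\subset\{\sigma^{2q}\le q\}$, every patch therefore satisfies

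$$\|\theta\|^2_{F\cap\Gamma_{2q}(p)}\le(2qt)^2w(p).$$

Also $|\theta_\gamma|\le mt\le2qt$ on $F$. Summing over any finite set of patches and over the uncovered indices of $F$ gives $E(m)\le\Omega(2q)\le\Omega(4m)$. ∎

### A.2. *Proofs of Lemma 4.3 and Theorem 4.4*

Let $m\ge2m_{\mu,4}$. By monotonicity and the LD-property, $\hat f_{\mu,m}$ keeps a given index of $K_\mu(2m,\theta)$, and kills a given index outside $K_\mu(m/2,\theta)$, except on an event $A$ of probability at most $\epsilon^4/2$. For such an event,

$$\mathbb E\,\xi_\gamma^2\mathbf 1_A\le\sqrt{3/2}\,\epsilon^2<1/2 .$$

The loss at $\gamma$ is $\theta_\gamma^2$ if $\gamma$ is killed and $\epsilon^2\xi_\gamma^2$ if it is kept. This gives the lower bound. In the upper bound, the exceptional events contribute at most $\epsilon^4\|\theta\|^2$ to the bias and $\sqrt{3/2}\,\epsilon^4|I(mt)|\le\epsilon^2$ to the variance. The coefficient $\hat\alpha$ contributes $\epsilon^2$. This proves the lemma.

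The lower bound shows that $f\in\mathcal G_{\mu,M}$ implies (1). Conversely, $\mu_\gamma(m,t,\theta)\le2^lmt$ implies $\gamma\notin K_\mu(2^lm,\theta)$. So (1) and the S-property give

$$N_\mu(m)\le C_\mu L\sum_{l\ge0}(2^lmt)^{-2}B_\mu(2^lm)\le CL(mt)^{-r},\qquad m\ge M.$$

The upper bound of the lemma then gives $f\in\mathcal G_{\mu,M}$. ∎

### A.3. *Proof of Theorem 5.2*

**(a)** The scores are measurable, do not depend on $m$, and are at least $|y_\gamma|$. So $\mu^*$ is a cautious rule. A patch of rule $i$ satisfies $|\Gamma_0(p)|\le2^{-i}Lw(p)$. Lemma A.1(ii) therefore gives

$$|\{\sigma>m/2\}|\le4H(m)+\sum_i2^{-i}L\cdot16H(m)\le20LH(m),$$

which is the S-property. We prove the LD-property in three steps.

*Step 1: a good event.* Fix $\nu>0$. Put $\nu'=\nu+7$ and $b_i=m_{\mu^{(i)},\max(i,\nu')}$. Since $b_i\le c_i$ for $i\ge\nu'$, there is an integer $\delta$, independent of $\epsilon$ and $\theta$, with

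$$\delta\ge1+\sqrt{2\nu'},\qquad\delta\ge\sup_i b_i/c_i .$$

Let $\mathcal E$ be the event on which both of the following hold.

1. For all $i<1/t$, all $\gamma\in I(t)$ and all integers $n<1/t$ with $nc_i\ge b_i$,
$$|\mu^{(i)}_\gamma(nc_i,t,\hat\theta)-\mu^{(i)}_\gamma(nc_i,t,\theta)|\le b_it .$$
2. Whenever $A$ is a singleton of $I(t)$, or $A=\Gamma_0(p,\theta)$ for a patch with $i<1/t$,
$$\epsilon\|\xi\|_A\le\delta t\max(1,|A|/L)^{1/2}.$$

The first condition consists of at most $2t^{-4}$ inequalities. The second involves at most $2t^{-2}+4t^{-4}$ nonempty sets, all deterministic. Each inequality fails with probability at most $\epsilon^{\nu'}$. For the first condition this is the LD-property of $\mu^{(i)}$. For the second it follows from the Gaussian concentration bound

$$\mathbb P\big(\|\xi\|_A>\sqrt{|A|}+\sqrt{2\nu'L}\big)\le\epsilon^{\nu'} .$$

Hence $\mathbb P(\mathcal E^c)\le8\epsilon^{\nu+3}\le\epsilon^\nu/2$.

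From now on we work on $\mathcal E$, and $(y,y')$ denotes either $(\theta,\hat\theta)$ or $(\hat\theta,\theta)$.

*Step 2: stability of $\kappa$.* Suppose $\kappa^{(i)}_\gamma(y)=n>\delta$. Then $i,n<1/t$ and $nc_i\ge b_i$, so

$$\mu^{(i)}_\gamma((n-\delta)c_i,t,y')\ge\mu^{(i)}_\gamma(nc_i,t,y')>(nc_i-b_i)t\ge(n-\delta)c_it .$$

Also $\gamma\in I(nc_it)\subset I((n-\delta)c_it)$. Thus $\kappa^{(i)}_\gamma(y')\ge n-\delta$, an inequality that is trivial when $n\le\delta$. By symmetry,

$$|\kappa^{(i)}_\gamma(y)-\kappa^{(i)}_\gamma(y')|\le\delta\quad\text{for all }i,\gamma. \tag{4}$$

*Step 3: errors do not accumulate over the stages.* We show by downward induction on $q$ that

$$|\sigma^q_\gamma(y)-\sigma^q_\gamma(y')|\le2\delta\quad\text{for all }\gamma\in I(t). \tag{5}$$

For $q\ge1/t$ this follows from the singleton bounds. Assume (5) at $2q$. It suffices to show that, whenever a value $u>2\delta$ is awarded to $\gamma$ at stage $q$ for $y$, the value $u'=u-2\delta$ is awarded to $\gamma$ at stage $q$ for $y'$.

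Let $p=(i,Q,a)$ be the awarding patch, and put $p'=(i,Q,a+\delta)$. By (4),

$$\Gamma_{q+u}(p,y)\subset\Gamma_{q+u'}(p',y')\subset\Gamma_0(p',y')\subset\Gamma_0(p,y). \tag{6}$$

In particular $w(p',y')\le w(p,y)$. Let $D$ and $D'$ be the sets in (2) for $(p,u,y)$ and $(p',u',y')$. On $D$, the induction hypothesis gives

$$\sigma^{2q}(y')\le2q-u+2\delta=2q-u'.$$

Together with (6), this shows $D\subset D'$.

The set $D$ is random, but it lies in both $\Gamma_0(p',y')$ and $\Gamma_0(p,y)$. One of these two sets is evaluated at $\theta$, and both have at most $|\Gamma_0(p,y)|$ elements. The definition of $\mathcal E$ thus gives $\epsilon\|\xi\|_D\le\delta t\sqrt{w(p,y)}$. Consequently

$$\|y'\|_{D'}\ge\|y\|_D-\epsilon\|\xi\|_D\ge(q+u-\delta)\,t\sqrt{w(p,y)}\ge(q+u')\,t\sqrt{w(p',y')} .$$

So $p'$ passes at $(q,u')$ for $y'$, and by (6) it awards $u'$ to $\gamma$. This proves (5).

For $\gamma\notin I(t)$ the score is $|y_\gamma|$, and the Gaussian tail bound applies directly. The LD-property therefore holds with $m_{\mu^*,\nu}=2\delta$.

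**(b)** We have

$$\max\big(E(m),\|\theta\|^2_{I(mt)^c}\big)\le B_{\mu^*}(m)\le E(m)+\|\theta\|^2_{I(mt)^c},$$

and $E$ is nondecreasing. By (a) and Theorem 4.4, for any $M\ge m_{\mu^*,4}$, membership of $\mathcal G_{\mu^*,M}$ is thus equivalent to

$$f\in\mathcal B\quad\text{and}\quad E(m)\le C(mt)^{2-r}\ \text{ for all }m\ge1\text{ and all }\epsilon. \tag{7}$$

This condition does not involve $M$. By Lemma A.1(iii), it follows from the stated condition on $\Omega$.

Conversely, suppose there are $d$ rules. Taking $\mathcal P=\mathcal P_m$ gives

$$\Omega(m)\le E(m)+(4+16d)(mt)^2H(m).$$

Under (7) we have $H(m)\le C(mt)^{-r}$, and hence $\Omega(m)\le C(mt)^{2-r}$.

**(c)** Let $f\in\mathcal G_{\mu^{(i)},M}$, where we may assume $M\ge m_{\mu^{(i)},4}$. By (1), $f\in\mathcal B$. For an integer $m\ge M$, use the patches $(i,Q,m)$ for the $J$ windows $Q$ that meet $I(mt)$. Their $m$-cores partition $K_{\mu^{(i)}}(2mc_i,\theta)$, and their $0$-cores partition $K_{\mu^{(i)}}(mc_i,\theta)$. Therefore

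$$\Omega(m)\le B_{\mu^{(i)}}(2mc_i)+2^i(mt)^2\big(J+N_{\mu^{(i)}}(mc_i)/L\big). \tag{8}$$

Here $J$ is at most the number of levels in $I(mt)$, so $J\le C(mt)^{-r}$. Theorem 4.4 now gives $\Omega(m)\le C(mt)^{2-r}$. By monotonicity this extends to all real $m\ge1$, and (b) applies.

**(d)** Let $f\in\mathcal G_{\mu^{(i)},M}$ with $M\ge m_{\mu^{(i)},4}$. Lemma 4.3 gives (1) for $\mu^{(i)}$, hence $f\in\mathcal B$, and it gives $N_{\mu^{(i)}}(4M)\le CLt^{-r}$. Apply (8) with $J\le1$ to integers $m\ge4M$. With Lemma A.1(iii) and monotonicity, this yields

$$E(m)\le Cm^2t^{2-r},\qquad\text{hence}\qquad B_{\mu^*}(m)\le Cm^2t^{2-r},\qquad m\ge1 .$$

By Lemma A.1(i), every passing patch then has price at most $Ct^{-r}$. The set $\mathcal P_m$ has at most one patch per rule, so its cores contain at most $\sum_{i'}2^{-i'}L\cdot Ct^{-r}$ indices. For $m\ge1$ we also have

$$|Z_m|\le|\{\gamma:|\theta_\gamma|>t/2\}|\le N_{\mu^{(i)}}(4M)+4t^{-2}B_{\mu^{(i)}}(4M)\le CLt^{-r}.$$

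Thus $N_{\mu^*}(m)\le CLt^{-r}$ for $m\ge1$, and Lemma 4.3 concludes the proof. ∎

### A.4. *Proof of Theorem 5.3*

Enumerate the wavelet-coefficient parts of the estimators $\hat f_{\mu^{(i)},m}$, for positive integers $i$ and $m$, as $T^{(1)},T^{(2)},\dots$. Write $R^{(v)}_\epsilon(g)=\mathbb E_g\|T^{(v)}-g\|^2$ for the risk at noise level $\epsilon$. Put $\eta_h=e^{-h}$ for $h\ge2$.

*Step 1: weights.* Fix $v$. For integers $h\ge2$ and $k\ge1$, let $\mathcal N_{h,k}$ be a maximal subset of

$$\{g\in\ell_2:R^{(v)}_{\eta_h}(g)\le k\eta_h^2\}$$

with pairwise distances at least $4\sqrt k\,\eta_h$. It is countable. At noise level $\eta_h$, the events $\{\|T^{(v)}-g\|<2\sqrt k\,\eta_h\}$, $g\in\mathcal N_{h,k}$, are disjoint. By Markov's inequality each has $\mathbb P_g$-probability at least $3/4$. Summing (3) gives

$$\sum_{g\in\mathcal N_{h,k}}\exp(-\|g-z\|^2/\eta_h^2)\le2\quad\text{for every }z\in\ell_2. \tag{9}$$

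Given $\epsilon$, let $n\ge2$ satisfy $e^{-n}\le\epsilon<e^{1-n}$. A *chain* consists of an index $v$ and of pairs $(k_h,g_h)$, $2\le h\le n$, with $g_h\in\mathcal N_{h,k_h}$. With $g_1=0$, its *cost* is

$$2v+\sum_{h=2}^n\big(\|g_h-g_{h-1}\|^2/\eta_h^2+k_h+1\big).$$

Its *support* is $\{\gamma\in I(t):|g_{n,\gamma}|>\epsilon\}$. Since $2\sum_{k\ge1}e^{-k-1}<1$, repeated use of (9) shows that the sum of $e^{-\text{cost}}$ over all chains is at most $\sum_ve^{-2v}<1/2$.

For $K\subset I(t)$, let $\Delta(K)$ be the infimum of the total cost of a nonempty finite list of chains whose supports have union $K$. Then

$$\sum_Ke^{-\Delta(K)}\le\sum_{d\ge1}2^{-d}=1.$$

The function $\pi(K)=|K|+\Delta(K)$ is subadditive under unions. It is finite for some $K$, because risks are finite and so chains exist. Nothing here depends on $s$.

*Step 2: a linear space.* Let $\mathcal A$ be the set of $f\in\mathcal B$ such that

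$$\min_{K\subset I(t)}\big\{\|\theta\|^2_{K^c}+\epsilon^2\pi(K)\big\}\le Ct^{2-r}\quad\text{for all }\epsilon. \tag{10}$$

It is solid, and it is linear because $\pi$ is subadditive. Write $O(x)=\sum_\gamma\min(\theta_\gamma^2,x^2)$.

Let $f\in\mathcal G_{\mu^{(i)}}$. For some $v$ we have $R^{(v)}_\epsilon(\theta)\le Ct^{2-r}$ for all $\epsilon$. This estimator vanishes outside $I(t)$, so $f\in\mathcal B$. Its loss at $\gamma$ is at least $\min(\theta_\gamma^2,\epsilon^2\xi_\gamma^2)$, so $O(\epsilon)\le Ct^{2-r}$.

Choose integers $1\le k_h\le Ch^{1-r/2}e^{rh}$ with $R^{(v)}_{\eta_h}(\theta)\le k_h\eta_h^2$. By maximality there is $g_h\in\mathcal N_{h,k_h}$ with $\|g_h-\theta\|\le4\sqrt{k_h}\,\eta_h$. The resulting chain has cost at most

$$C+C\sum_{h\le n}k_h\le Cn^{1-r/2}e^{rn}\le Ct^{2-r}/\epsilon^2 .$$

Its support $K$ satisfies

$$\epsilon^2|K|+\|g_n\|^2_{I(t)\setminus K}\le\sum_\gamma\min(g_{n,\gamma}^2,\epsilon^2)\le2O(\epsilon)+2\|g_n-\theta\|^2\le Ct^{2-r}.$$

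Since $\|g_n-\theta\|^2\le Ct^{2-r}$ and $f\in\mathcal B$, this gives (10). Hence $\mathcal G_{\mu^{(i)}}\subset\mathcal A$.

*Step 3: the rule.* Let $\hat K(y)$ minimise $-\|y\|_K^2+6\epsilon^2\pi(K)$ over $K\subset I(t)$, with ties broken in a fixed order. Define

$$\mu^\sharp_\gamma(m,t,y)=\begin{cases}\sqrt L\,|y_\gamma|,&\gamma\in\hat K(y),\\ |y_\gamma|,&\text{otherwise.}\end{cases}$$

This rule is cautious. An index with score above $mt/2$ contributes at least $1/(4L)$ to $H_{\mu^\sharp}(m)$, so the S-property holds with constant $4$.

We use Theorem 4.2 of Massart (2007), in the following form. Suppose that positive weights satisfy $\sum_Ke^{-\Delta(K)}\le1$ and that $\operatorname{pen}(K)\ge2\epsilon^2(\sqrt{|K|}+\sqrt{2\Delta(K)})^2$. Then the penalised projection estimator has risk at most a universal constant times

$$\min_K\{\|\theta\|^2_{K^c}+\operatorname{pen}(K)\}+\epsilon^2.$$

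Our penalty $6\epsilon^2\pi(K)$ meets this condition. So for $f\in\mathcal A$, the projection of $\hat\theta$ on $\hat K(\hat\theta)$ has risk at most $Ct^{2-r}$.

Let $f\in\mathcal A$ and $m\ge4$. Comparing coordinate by coordinate, $R_{\mu^\sharp}(m)$ exceeds that risk by at most

$$\epsilon^2+\|\theta\|^2_{I(mt)^c}+\sum_\gamma\theta_\gamma^2\,\mathbb P(|\hat\theta_\gamma|\le m\epsilon)+\epsilon^2\sum_{\gamma\in I(t)}\mathbb E\,\xi_\gamma^2\mathbf 1\{|\hat\theta_\gamma|>mt\}.$$

Since $\theta_\gamma^2\le2\hat\theta_\gamma^2+2\epsilon^2\xi_\gamma^2$, the third term is at most $4O(m\epsilon)$. In the last term, indices with $|\theta_\gamma|>\epsilon$ contribute at most $O(\epsilon)$. For the other indices the event forces $|\xi_\gamma|>3\sqrt L$, so they contribute at most $C\epsilon^4|I(t)|\le C\epsilon^2$.

Finally, (10) at noise level $m\epsilon$ gives $O(m\epsilon)\le C(mt)^{2-r}$ when $m\epsilon<e^{-1}$. When $m\epsilon\ge e^{-1}$ the same bound follows from $O(m\epsilon)\le\|\theta\|^2$. Thus $\mathcal A\subset\mathcal G_{\mu^\sharp,2}$. ∎

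### A.5. *Proof of Theorem 5.4*

In the rest of the appendix,

$$L_h=2^h,\qquad\epsilon_h=e^{-L_h},\qquad\tau_h=\epsilon_h\sqrt{L_h},$$

and $h$ is sufficiently large. The sequence $\tau_h$, and the sequences $\Lambda_h$ below, decrease faster than geometrically. Sums of their nonzero powers are therefore bounded by a constant times the largest term.

Put

$$A_h=L_h^{1/8},\qquad\Lambda_h=A_h\tau_h,\qquad n_h=\lceil A_h^{2-r}\tau_h^{-r}\rceil .$$

Since $r<2$, the last level of $I(\Lambda_h)$ contains $n_h$ disjoint groups of $L_h$ indices. Let $\mathcal X_h$ be the set of sequences that have exactly one entry $\tau_h$ in each group and vanish elsewhere. Let $\mathcal C_h\subset\mathcal X_h$ be maximal with pairwise squared distances at least $\tau_h^{2-r}$. Every $x_h\in\mathcal X_h$ can be written as $c_h+z_h$, where $c_h\in\mathcal C_h$, $\|z_h\|^2<\tau_h^{2-r}$, and the entries of $z_h$ lie in $\{0,\pm\tau_h\}$.

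*Step 1: the rule.* For $c\in\mathcal C_h$, let $\varphi_c(y)$ be the truncation to $[0,1]$ of

$$\min_{c'\in(\mathcal C_h\cup\{0\})\setminus\{c\}}\frac{\langle2y-c-c',\,c-c'\rangle}{\|c-c'\|^2}. \tag{11}$$

If $\gamma$ lies in one of the groups at scale $h$ and $L\ge L_h/2$, set

$$\mu_\gamma(m,t,y)=\Lambda_h\max\{\varphi_c(y):c\in\mathcal C_h,\ c_\gamma\ne0\},\qquad\max\emptyset=0.$$

All other scores are zero.

The ratio in (11) is antisymmetric in $(c,c')$, so at most one $c\in\mathcal C_h$ has $\varphi_c(\theta)>0$. For this $c$, the choice $c'=0$ shows that $\|\theta\|^2_{\operatorname{supp}c}\ge n_h\tau_h^2/4$. The $n_h$ indices of $\operatorname{supp}c$ share one score, which is at most $\Lambda_h$. If that score exceeds $mt/2$, they contribute to $H_\mu(m)$ at least

$$\frac{n_h\tau_h^2}{16\Lambda_h^2}=\frac{n_h}{16A_h^2}\ge\frac{n_h}{32L}.$$

Summing over $h$ proves the S-property.

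The noise changes each ratio in (11) by a centred Gaussian variable with standard deviation at most $2\epsilon\tau_h^{r/2-1}$. There are at most $L_h^{2n_h}$ ratios at scale $h$. With probability at least $1-\epsilon^\nu/2$, the scores at that scale thus change by at most

$$2\epsilon A_h\tau_h^{r/2}\sqrt{4n_h\ln L_h+(2\nu+3)L}\le2t\sqrt{2\nu+19}.$$

Here we used $A_h^2\tau_h^r\le1$ and $A_h^2\tau_h^rn_h\ln L_h\le2\sqrt{L_h}\ln L_h\le4L$. So $\mu$ has the LD-property.

*Step 2: the two maxisets.* Let $\theta=\sum_hc_h$ with $c_h\in\mathcal C_h$, and let $m\ge1$. If $\Lambda_h>mt$, then $\epsilon<\Lambda_h\le\sqrt{\epsilon_h}$, so $L\ge L_h/2$. Moreover $\varphi_{c_h}(\theta)=1$, so $\operatorname{supp}c_h\subset K_\mu(m,\theta)$. Hence

$$B_\mu(m)\le\sum_{h:\Lambda_h\le mt}2\Lambda_h^{2-r}\le C(mt)^{2-r}.$$

Likewise, for $\theta=\sum_hz_h$,

$$B_{\mu^{\rm H}}(m)\le\sum_{h:\tau_h\le mt}\tau_h^{2-r}\le C(mt)^{2-r}.$$

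By Theorem 4.4, every $\theta=\sum_hx_h$ with $x_h\in\mathcal X_h$ defines an element of $\mathcal G_\mu+\mathcal G_{\mu^{\rm H}}$.

*Step 3: the obstruction.* Suppose that $\rho$ has the LD-property and that $\mathcal G_\rho$ contains all these functions. Work at $\epsilon=\epsilon_h$, so that $t=\tau_h$, and put $m=\sqrt{A_h}$. For large $h$ we have $m\ge m_{\rho,4}$, and the groups lie in $I(3mt)$. Define two fractions:

- $U_h(\theta)$ is the fraction of the $n_hL_h$ grouped indices that $\hat f_{\rho,m}$ keeps with probability greater than $1/2$;
- $V_h(\theta)$ is the fraction of the $n_h$ indices of $\operatorname{supp}x_h$ that $\hat f_{\rho,3m}$ keeps with probability at most $1/2$.

Since $\mathbb E\,\xi_\gamma^2\mathbf 1_A\ge1/64$ whenever $\mathbb P(A)>1/2$,

$$R_\rho(m)+R_\rho(3m)\ge(U_h+V_h)\,n_h\tau_h^2/64 .$$

For each $\theta$ and large $h$, the left side is at most $C(m\tau_h)^{2-r}=o(n_h\tau_h^2)$. So $U_h+V_h\to0$ pointwise.

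Given a grouped index $\gamma$, obtain $\theta'$ from $\theta$ by moving the nonzero entry of the group of $\gamma$ to $\gamma$. Then $\|\theta-\theta'\|^2\le2t^2$.

Suppose that under $\theta$ the estimator $\hat f_{\rho,m}$ keeps $\gamma$ with probability at most $1/2$. The LD-property forces $\rho_\gamma(m,t,\theta)\le2mt$. Applied again, it shows that the event $\{\rho_\gamma(m,t,\hat\theta)>3mt\}$ has $\mathbb P_\theta$-probability at most $\epsilon^4$. By (3), its $\mathbb P_{\theta'}$-probability is at most $\epsilon<1/2$. By monotonicity, under $\theta'$ the estimator $\hat f_{\rho,3m}$ keeps $\gamma$ with probability at most $1/2$.

Now draw the $x_h$ independently and uniformly, and draw $\gamma$ uniformly and independently of them. Then $\theta'$ has the law of $\theta$. Given $\theta'$, the index $\gamma$ is uniform among its $n_h$ nonzero entries at scale $h$. The previous paragraph gives $1-\mathbb EU_h\le\mathbb EV_h$ for all large $h$. Since $0\le U_h+V_h\le2$ and $U_h+V_h\to0$, this contradicts dominated convergence. ∎

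### A.6. *Proof of Proposition 6.1*

We now put $\Lambda_h=h\sqrt{L_h}\,\tau_h$ and $n_h=\lfloor\Lambda_h^{-r}\rfloor$. Let $j_h=\lceil\log_2(n_hL_h)\rceil$, and let $j_h+\ell_h$ be the last level of $I(\Lambda_h)$. Then $\ell_h\sim(2-r)L_h/\ln2$. Consider the $n_h$ descending paths

$$\{(j_h+l,\ 2^lL_hv):0\le l\le\ell_h\},\qquad0\le v<n_h .$$

The *path component* at scale $h$ equals $\Lambda_h$ at the last index of each path, $h\tau_h$ at the other indices of the paths, and zero elsewhere. Its squared norm is at most $Cn_h\Lambda_h^2\le C\Lambda_h^{2-r}$. Let $\theta$ be the sum of these components along a sequence of $h$ so sparse that they occupy disjoint ranges of levels.

If $\Lambda_h>mt$, the paths at scale $h$ lie entirely in $K_{\mu^{\rm T}}(m,\theta)$. Hence

$$B_{\mu^{\rm BT}}(m)\le B_{\mu^{\rm T}}(m)\le C\sum_{h:\Lambda_h\le mt}\Lambda_h^{2-r}\le C(mt)^{2-r}. \tag{12}$$

Fix $m\ge2m_{\mu^{\rm BT},4}$, and take $\epsilon=\epsilon_h$ with $h>2m$ in the sequence. The block length $L_h$ divides $2^j$ for $j\ge j_h$, so the boundary convention plays no role. The indices of the paths lie in distinct blocks, each contained in $I(2mt)$ and of norm greater than $2mt$. Therefore $N_{\mu^{\rm BT}}(2m)\ge N_{\mu^{\rm B}}(2m)\ge n_h\ell_hL_h$. By Lemma 4.3,

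$$R_{\mu^{\rm BT}}(m)\ge\tfrac12\tau_h^2n_h\ell_h\ge c\,h^{-r}L_h^{1-r/2}\tau_h^{2-r} \tag{13}$$

for some $c>0$. Since $h=\log_2L_h$, this is the stated bound. By Theorem 4.4, (12) and (13) are incompatible with the S-property of $\mu^{\rm BT}$. ∎

### A.7. *Proof of Corollary 6.2*

Write $T(m)=K_{\mu^{\rm T}}(m,\theta)$. This set is closed under taking ancestors.

*The maxiset.* The $m$-core of every tree patch lies in $T(m)$. Given a set of patches, each block is of one of two kinds. If it is the window of one of the block patches, it costs at least $(mt)^2$. Otherwise its indices outside $T(m)$ are uncovered. In both cases it costs at least its term in $\Psi(m)$. Thus $\Psi(m)\le\Omega(m)$, and Theorem 5.2(b) gives one inclusion.

Conversely, let $f\in\mathcal B$ satisfy $\Psi(m)\le C(mt)^{2-r}$. Each index of $T(m)\setminus T(2m)$ equals, or is an ancestor of, some $\gamma\in I(mt)\setminus T(2m)$ with $|\theta_\gamma|>mt$. Such $\gamma$ occupy at most $(mt)^{-2}\Psi(2m)$ blocks. A block at level $j$ in $I(t)$, together with its ancestors, has at most

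$$\sum_{l=0}^j(2^{-l}\lceil L\rceil+2)\le CL$$

indices. Summing over $m,2m,4m,\dots$ gives $|T(m)|\le CL(mt)^{-r}$.

Let $m$ be a positive integer with $mt<1$, and put $m'=2m\max(c_1,c_2)$. Use the tree patch $(1,I(t),m)$. Its $m$-core contains $T(m')$, and its price is at most $2(1+|T(m)|/L)$. Add the patch $(2,P,0)$ for each block $P\subset I(m't)$ with $\|\theta\|_{P\setminus T(m')}>m't$. Its $m$-core is $P$, and its price is at most $12$. Hence

$$\Omega(m)\le12\Psi(m')+\|\theta\|^2_{I(m't)^c}+2(mt)^2\big(1+|T(m)|/L\big)\le C(mt)^{2-r}.$$

For $mt\ge1$ use $\Omega(m)\le\|\theta\|^2$, and for non-integer $m$ use monotonicity. Theorem 5.2(b) gives the other inclusion.

*The union.* Clearly $\Psi(m)\le B_{\mu^{\rm T}}(m)$. Sorting the blocks by the dyadic size of their norms gives

$$\Psi(m)\le\sum_P\min\big(\|\theta\|_P^2,(mt)^2\big)\le4\sum_{l\ge0}4^{-l}B_{\mu^{\rm B}}(2^lm).$$

Since $\Psi$ is nondecreasing, Theorem 4.4 shows that $\mathcal G_{\mu^*}$ contains both maxisets.

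*Strictness.* The *run component* at scale $h$ consists of $\lceil L_h\tau_h^{-r}\rceil$ consecutive entries equal to $\epsilon_h$ in the last level of $I(\tau_h)$. Its squared norm lies between $\tau_h^{2-r}$ and $2\tau_h^{2-r}$.

Let $\theta$ be a sum of alternating path and run components. Choose the scales so far apart that every component after scale $h$ lies at deeper levels and has entries smaller than $\epsilon_h$. Only paths with $\Lambda_h<\lambda$ and runs with $\tau_h<\lambda$ meet $I(\lambda)^c$, so $f\in\mathcal B$.

As in (12), the paths contribute at most $C(mt)^{2-r}$ to $\Psi(m)$. So do the runs with $\tau_h\le mt$. A run with $\tau_h>mt$ has $L>L_h$ and meets at most $C\tau_h^{-r}$ blocks, so these runs also contribute at most $C(mt)^{2-r}$ in total. Thus $f\in\mathcal G_{\mu^*}$.

The count leading to (13) applies to $\mu^{\rm B}$, so $f\notin\mathcal G_{\mu^{\rm B}}$. Finally, fix $M$ and choose $\epsilon$ with $Mt=\epsilon_h$, where $h$ is the scale of a run. This run is disjoint from $T(M)$, so

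$$B_{\mu^{\rm T}}(M)\ge\tau_h^{2-r}=L_h^{1-r/2}(Mt)^{2-r}.$$

Letting $h\to\infty$ shows that (1) fails for every $M$. Hence $f\notin\mathcal G_{\mu^{\rm T}}$. ∎
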